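# Graphical models with measurement error: False discovery control without loss of power

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a Gaussian graphical model is observed through additive errors of unknown covariance, any single edge may be an artifact of the errors. Existing false discovery rate (FDR) control protects each edge against its own worst case and can lose nearly all power. We show that this loss is avoidable. For every graph and almost all edge weights, a suitably bounded error covariance with $k$ unknown parameters can explain away at most $k$ edges simultaneously. The errors may have unequal variances and may be dependent. We give a procedure whose FDR is at most $\alpha+1/n$ for all parameter values, with no sparsity or faithfulness assumption. Once the graph has $k/\alpha$ edges, it asymptotically recovers all but $k$ of them for almost all weights. For unrestricted unequal variances, the best power that can be guaranteed on graphs of large average degree $\bar d$ is $\min\{1,\alpha\bar d/2\}$, up to $O(\bar d^{-1/2})$. For randomly perturbed weights we obtain finite-sample guarantees, which need only logarithmically many observations when a sparsity bound is available.

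## 1 INTRODUCTION

A Gaussian graphical model describes conditional independence through the zeros of a precision matrix. Additive measurement error destroys these zeros, so a graph fitted to contaminated data usually contains spurious edges. If the error covariance is unknown, many different graphs are compatible with the same observed distribution.

Mingelgrin and Wang (2026) showed that the FDR can nevertheless be controlled. They assume that the errors depend on one unknown, bounded number. They maximize each edge's p-value over that number and apply the correction of Benjamini and Yekutieli (2001). Their power falls as the bound is loosened, which they regard as the natural cost of partial identification. They list unequal variances, dependent errors and high dimensions as directions for future work.

We determine how much power partial identification really costs. An FDR guarantee depends on how many of the reported edges *one* error covariance can remove, and this number can be small even when nearly every edge is removable on its own. Our main result, Theorem 1, bounds it by the number $k$ of error parameters, for every graph and almost all weights.

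This leads to a procedure that controls the FDR for all parameter values and, for almost all weights, misses at most $k$ edges of any graph with $k/\alpha$ edges (Theorem 2). In the model of Mingelgrin and Wang it runs in polynomial time. At level $0.05$ and under any bound that keeps the corrected covariance positive definite, it asymptotically recovers every graph with at least 20 edges up to one missed and one false edge. Under a somewhat smaller error bound, a variant for linear error families misses no edge at all (Theorem 3).

We then give sample size bounds, including a high-dimensional one (Theorem 4). Finally, we show that the dependence on $k/\alpha$ is sharp and that no procedure built from valid tests of single edges has comparable power (Theorem 5).

## 2 PRELIMINARIES

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $\Omega=\Sigma^{-1}$. The conditional independence graph $G=(V,E)$ has $uv\in E$ exactly when $u\ne v$ and $\Omega_{uv}\neq0$. The false discovery proportion of an edge set $R$ is $\mathrm{FDP}(R)=|R\setminus E|/\max\{|R|,1\}$. An estimator $\hat E$ has FDR $\mathbb E\,\mathrm{FDP}(\hat E)$ and, for $E\neq\emptyset$, power $\mathbb E|\hat E\cap E|/|E|$.

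Fix $\alpha\in(0,1)$. We call a procedure *valid* if $\limsup_n\mathrm{FDR}\le\alpha$ at every parameter value. We call it *edgewise* if $\limsup_n P(e\in\hat E)\le\alpha$ whenever $e\notin E$. The procedure of Mingelgrin and Wang is edgewise, since it rejects only asymptotically valid p-values that are at most $\alpha$.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $A_D$ for the diagonal part of $A$. For a set $F$ of pairs, $A_F$ is the vector $(A_e)_{e\in F}$. The space $\mathbb S_F$ consists of the symmetric matrices supported on $F$, and $\mathbb S_G$ of those supported on $E$ and the diagonal. "Almost every $\Omega$" refers to Lebesgue measure on the positive definite matrices in $\mathbb S_G$.

**Earlier work.** Byrd et al. (2021) and Shi et al. (2021) correct for errors whose covariance is known or estimable. With unknown independent errors, trees can be recovered up to exchanges of leaves with their neighbors (Katiyar et al., 2019; Casanellas et al., 2024). For general graphs, Zahin et al. (2025) recover the arrangement of the biconnected components, but not the edges inside them. Our results concern the edges of an arbitrary graph.

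The idea that several hypotheses should share one worst case comes from matched observational studies (Fogarty and Small, 2016). Lin and Fogarty (2025) use it to bound false discovery proportions, building on simultaneous bounds of the kind introduced by Genovese and Wasserman (2006) and Goeman and Solari (2011). Our bound (3) is of that type. Our contribution is to prove that in graphical models such a bound is governed by the number of error parameters, and to derive the optimal power from this fact.

The proof combines a standard transversality argument with a rank bound. For equal errors, the rank bound is closely related to the smoothness theorem of Boege et al. (2023) for positive definite matrices with zeros prescribed in both the matrix and its inverse. For unequal or dependent errors, two candidate covariances differ by an indefinite matrix, and a further argument is needed.

## 3 PROPOSED METHODOLOGY

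We first state the model and bound the number of edges that can be explained away together. We then turn this bound into an estimator and a sensitivity analysis. All proofs are in Appendix A.

### 3.1 ASSUMED MODEL

**Assumption 1.** *We observe $n$ independent copies of $W=X+U$, where $U\sim\mathcal N(0,D)$ is independent of $X$. We write $\Theta=\Sigma+D$ and $\hat\Theta=n^{-1}\sum_iW_iW_i^\top$.*

**Assumption 2.** *A known compact set $\mathcal C$ of positive semidefinite matrices lies in the image of a smooth map $\theta\mapsto C(\theta)$ from $\mathbb R^k$ to the symmetric matrices. For some unknown $C\in\mathcal C$, one of the following holds.*

*(a) Proportional model: $D=C\Theta_D$. Here every $C(\theta)$ is diagonal and the members of $\mathcal C$ have entries below $1$.*

*(b) Absolute model: $D=C$.*

Let $\delta_{\max}=\max_{C'\in\mathcal C}\|C'\|$. Let $\lambda$ be the smallest eigenvalue of the correlation matrix of $W$ in the proportional model, and of $\Theta$ in the absolute model.

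The two models of Mingelgrin and Wang have $\mathcal C=\{dI:0\le d\le\delta_{\max}\}$ and $k=1$. For them, $\delta_{\max}<\lambda$ is the population version of the requirement that all corrected covariances be positive definite. Unrestricted unequal variances have $k=p$. Errors that also share $r$ latent factors have $k=p(r+1)$.

For $C'\in\mathcal C$, let $\Sigma(C')$ be $\Theta-C'\Theta_D$ or $\Theta-C'$, according to the model. We call $C'$ an *explanation* if $\Sigma(C')\succ0$. We then write $\Omega(C')$ for the inverse and $E(C')$ for its edge set. Every explanation gives a parameter value that satisfies both assumptions and produces the same distribution of the data. The *erasure number* is

$$\kappa=\max\{|E\setminus E(C')|:C'\text{ is an explanation}\}.\tag{1}$$

The following inequality lets us compare explanations that are not ordered as quadratic forms.

**Lemma 1.** *Let $B$ be a real square matrix with positive definite symmetric part $P$. Suppose that $|\operatorname{Im}z^*Bz|\le\rho\operatorname{Re}z^*Bz$ for all complex $z$, where $\rho<1$. Then every real symmetric $Z$ satisfies*

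$$\operatorname{tr}(ZBZB^\top)\ge(1-\rho^2)\,\lambda_{\min}(P)^2\,\|Z\|_{\mathrm F}^2 .$$

**Theorem 1.** *Fix any graph $G$ and any $C\in\mathcal C$, in either model. The following statements hold for almost every $\Omega$.*

*(a) If $\mathcal C$ consists of multiples of $I$, then $\kappa\le1$.*

*(b) If $\delta_{\max}\le\lambda/2$, then $\kappa\le k$.*

*(c) If $\mathcal C$ consists of diagonal matrices and $\delta_{\max}<\lambda$, then $\kappa\le k\,(1-\delta_{\max}/\lambda)^{-4}$.*

A count of equations and unknowns does not suffice to prove this. The equations $\Omega(C')_e=0$ are strongly dependent when $\Omega$ is sparse. Indeed, without a bound on the errors, $p$ variances can erase on the order of $p^2$ edges for every choice of nonzero weights (Appendix B).

### 3.2 GRAPH ESTIMATION UNDER PARTIAL IDENTIFICATION

Our estimator starts from a list of graphs, one for each error covariance on a grid. A random finite family $\mathcal L$ of edge sets is *covering* if, with probability at least $1-1/n$, some member is contained in $E$.

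To construct such a list, put

$$a=\frac{\sqrt p+\sqrt{2\log(2n)}}{\sqrt n},\qquad b=9a\max\{1,\|\hat\Theta\|\}.$$

Choose a finite grid in $\mathcal C$ that comes within spectral distance $a$ of every member. For a grid point $C'$, let $\hat\Sigma(C')$ be $\Sigma(C')$ with $\hat\Theta$ in place of $\Theta$, and let $\ell$ be its smallest eigenvalue. Define

$$\hat E(C')=\Big\{uv:\ u\neq v,\ \big|\big(\hat\Sigma(C')^{-1}\big)_{uv}\big|>\frac{b}{\ell(\ell-b)}\Big\},\tag{2}$$

with $\hat E(C')=\emptyset$ if $\ell\le b$ or $a>1/4$. These sets form the *threshold list*.

**Lemma 2.** *The threshold list is covering for every $n$, $\Sigma$ and $C$.*

Given a list and any edge set $R$, define

$$\nu(R)=\max_{R'\in\mathcal L}|R\setminus R'|.\tag{3}$$

The procedure looks for a member of the list that is almost contained in all the others.

> **Algorithm 1: Joint certification**
>
> **Input:** a list $\mathcal L$ and a level $\alpha$.
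>
> 1. Choose as candidate a set $R\in\mathcal L$ that minimizes $\nu(R)/\max\{|R|,1\}$.
> 2. If $\nu(R)\le\alpha|R|$, return $R$.
> 3. Otherwise, return $R$ with probability $\alpha|R|/\nu(R)$, and return $\bigcap_{R'\in\mathcal L}R'$ with the remaining probability.

The intersection consists of the edges that survive every explanation individually, and the output always contains it. In the model of Mingelgrin and Wang the grid has $O(\sqrt n)$ points, each requiring one matrix inversion.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) With any covering list, and any rule for choosing the candidate, Algorithm 1 has $\mathrm{FDR}\le\alpha+1/n$.*

*(b) Use the threshold list. Suppose $\delta_{\max}<\lambda$ and put $f=\kappa/|E|$. With probability tending to one, the candidate misses at most $\kappa$ true edges and has $\mathrm{FDP}\le f$. If $f\le\alpha$, it is returned in step 2 with probability tending to one. In general,*

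$$\liminf_n\ \mathrm{power}\ \ge\ (1-f)\min\{1,\alpha/f\}.$$

In cases (a) and (b) of Theorem 1, with $\delta_{\max}<\lambda$, every graph and almost every $\Omega$ therefore satisfy

$$\liminf_n\ \mathrm{power}\ \ge\ \Big(1-\frac{k}{|E|}\Big)\min\Big\{1,\frac{\alpha|E|}{k}\Big\}.\tag{4}$$

This does not conflict with the failure of identification. The procedure never decides which explanation is true. It reports a set of edges that is mostly correct under all of them. Genericity is needed only for power, so the FDR is also controlled at exceptional weights.

A different candidate removes the remaining missed edges.

**Theorem 3.** *Consider the absolute model with $\mathcal C$ contained in a $k$-dimensional linear space. There is a rule for choosing the candidate with the following property. For every graph with $|E|\ge3k/\alpha$, every $C$, and almost every $\Omega$ for which $\delta_{\max}\le\lambda/5$, the output contains every true edge and at most $2k$ false edges, with probability tending to one.*

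### 3.3 SENSITIVITY ANALYSIS

On the covering event, $|R\setminus E|\le\nu(R)$ holds for all $R$ simultaneously. A practitioner may therefore take a graph $R$ produced by any method, compute $\nu(R)$ for increasing error bounds, and report the first bound at which $\nu(R)>\alpha|R|$. This measures how much error is needed to cast doubt on a fraction $\alpha$ of the graph.

The erasure number also limits every other method.

**Proposition 1.** *At every parameter value, every valid procedure satisfies*

$$\limsup_n\ \mathrm{power}\ \le\ 1-\kappa/|E|+2\alpha .$$

Suppose $\delta_{\max}<\lambda$. If $\kappa\le\alpha|E|$, Algorithm 1 has asymptotic power at least $1-\alpha$. If $\kappa>3\alpha|E|$, no valid procedure does. Up to this constant, the erasure number determines whether high power is attainable at each parameter value, generic or not.

## 4 SAMPLE SIZE AND OPTIMALITY RESULTS

We now quantify the sample size that the procedure needs and show that (4) is sharp.

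### 4.1 FINITE SAMPLES AND HIGH DIMENSIONS

Consider the absolute model with $\mathcal C$ contained in a $k$-dimensional linear space $\mathcal V$. Suppose that, in suitable units,

$$I\preceq\Sigma\preceq LI,\qquad\delta_{\max}\le1/2.\tag{5}$$

If the analyst knows (5) and a bound $m\ge|E|$, a second list is available. Put $\varepsilon=1/(2L\sqrt{pn})$. For each graph with at most $m$ edges, take a maximal $\varepsilon$-separated set, in spectral norm, of the matrices $\Omega'$ that have exactly this graph and satisfy $I/L\preceq\Omega'\preceq I$. Take also a maximal $\varepsilon$-separated subset of $\mathcal C$. Let $\mathcal N$ be the set of all resulting pairs $(\Omega',C')$, and put

$$\xi=27L^2\log(2n|\mathcal N|)/n .$$

Retain the pairs whose loss $\|\hat\Theta-\Omega'^{-1}-C'\|_{\mathrm F}^2$ is within $3\xi$ of the minimum over $\mathcal N$. Their edge sets form the *sparse list*.

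**Lemma 3.** *Suppose (5) holds and $|E|\le m$. With probability at least $1-1/n$, the sparse list contains $E$ and every retained pair satisfies $\|\Omega'-\Omega(C')\|_{\mathrm F}^2\le48\xi$.*

Theorem 2(a) thus applies to this list throughout the stated class. For power, we make "almost every" quantitative by perturbing the weights, as in smoothed analysis (Spielman and Teng, 2004).

**Theorem 4.** *There are absolute constants $c,K>0$ such that the following holds. Let $G$ be any graph with $|E|\ge4k/\alpha$. Let $\Omega\in\mathbb S_G$ be random. Given its diagonal, suppose that the edge weights are independent with densities at most $1/\tau$, where $0<\tau\le1$. Put*

$$t=(c\alpha\tau)^{1+4k/(\alpha|E|)} .$$

*Run Algorithm 1 in one of two ways:*

*(a) with the threshold list and $n\ge KL^2(p+\log n)/t^2$;*

*(b) with the sparse list and $n\ge KL^2\,\dfrac{(m+p)\log(Lpn)}{\alpha|E|\,t^2}$.*

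*Outside a set of matrices $\Omega$ of probability at most $e^{-\alpha|E|/2}$, the following is true whenever (5) holds, for every $C\in\mathcal C$. With probability at least $1-1/n$ over the data, the output has $\mathrm{FDP}\le\alpha$ and contains at least a fraction $1-\alpha/2$ of the true edges.*

If also $|E|\ge(k/\alpha)\log(1/(\alpha\tau))$, then $t$ is of order $\alpha\tau$. For bounded $L$ and $m+p=O(|E|)$, part (b) then requires

$$n\gtrsim\alpha^{-3}\tau^{-2}\log(pn).$$

For fixed $\alpha$, this is the familiar order for selecting a sparse graph with weights of size $\tau$ from error-free data (Wang et al., 2010). No condition is placed on cycles, maximum degree or incoherence.

### 4.2 SHARPNESS

**Theorem 5.** *Both statements hold in either model.*

*(a) Let $p\geq 2$ be a power of two and let $G$ be complete. There is $\delta_{\max}<1$ such that, for $\mathcal C=\{dI:0\le d\le\delta_{\max}\}$ and every $C\in\mathcal C$, the following holds on a nonempty open set of $\Omega$. We have $\delta_{\max}<\lambda$, and every edgewise procedure has $\limsup_n\mathrm{power}\le\alpha+4/p$.*

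*(b) Let $0<\delta_{\max}\le1/3$, let $\mathcal C$ consist of all diagonal matrices with entries in $[0,\delta_{\max}]$, and let $\|C\|\le\delta_{\max}/2$. For every integer $r\ge2$ there are arbitrarily large graphs of average degree $\bar d\in[r^2,r^2+r]$ for which the following holds on a nonempty open set of $\Omega$. We have $\delta_{\max}\le\lambda/2$, and*

$$\limsup_n\ \mathrm{power}\ \le\ \begin{cases}\alpha\bar d/2+2/\sqrt{\bar d}&\text{for every valid procedure,}\\[2pt] \alpha+2/\sqrt{\bar d}&\text{for every edgewise procedure.}\end{cases}$$

In (a), for large $p$ and almost all of these weights, Algorithm 1 eventually finds all but one edge. Edgewise procedures find little more than a fraction $\alpha$ of the edges, even with unlimited data.

In (b) we have $k=p$, so (4) gives power at least $(1-2/\bar d)\min\{1,\alpha\bar d/2\}$ on every graph of average degree $\bar d$. This matches the upper bound up to $O(\bar d^{-1/2})$, including the constant $1/2$.

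## 5 DISCUSSION

Under FDR control, the cost of not knowing the error covariance is governed by the ratio of error parameters to edges. The size of the error bound, within the ranges of Theorem 1(a) and (b), does not enter the guarantee (4). With a common error level the cost is one edge. With unrestricted unequal variances, the transition to high power occurs at average degree $2/\alpha$.

Three limitations remain. First, the threshold list has size exponential in $k$, and both the sparse list and the candidate of Theorem 3 require a search over graphs. The method is thus efficient for a fixed number of error parameters, while the other results settle only what is statistically possible. Second, we do not know whether the factor in Theorem 1(c) can be removed. Third, our guarantees concern the presence of edges. The signs of many edges can differ between explanations, so they do not extend to directional error rates.

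## A PROOFS

### A.1 PROOF OF LEMMA 1

Write $B=P+N$ with $N$ skew-symmetric. The mixed terms cancel by cyclicity of the trace, so

$$\operatorname{tr}(ZBZB^\top)=\operatorname{tr}(ZPZP)-\operatorname{tr}(ZNZN).$$

The matrix $\tilde N=P^{-1/2}NP^{-1/2}$ is normal, and the hypothesis gives $|z^*\tilde Nz|\le\rho\|z\|^2$. Hence $\|\tilde N\|\le\rho$. With $\tilde Z=P^{1/2}ZP^{1/2}$, the right side equals

$$\|\tilde Z\|_{\mathrm F}^2-\operatorname{tr}(\tilde Z\tilde N\tilde Z\tilde N)\ge(1-\rho^2)\|\tilde Z\|_{\mathrm F}^2 .$$

Finally, $\|\tilde Z\|_{\mathrm F}\ge\lambda_{\min}(P)\|Z\|_{\mathrm F}$. □

### A.2 PROOF OF THEOREM 1

Regard $\Sigma'=\Sigma(C(\theta))$ as a function of $(\Omega,\theta)$. In the absolute model, $\Sigma'=\Sigma+C-C(\theta)$. In the proportional model $\Theta_D=(I-C)^{-1}\Sigma_D$, so

$$\Sigma'=\Sigma+T\Sigma_D,\qquad T=(C-C(\theta))(I-C)^{-1}.$$

On the open set where $\Omega\succ0$ and $\Sigma'\succ0$, the matrix $\Omega'=\Sigma'^{-1}$ is smooth in $(\Omega,\theta)$. For $F\subseteq E$, let $J_F$ be the derivative of $\Omega'_F$ with respect to $\Omega\in\mathbb S_G$ at fixed $\theta$. Put $\Delta=\Sigma'-\Sigma$.

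**Step 1: an upper bound on the rank.** Let $F_0\subseteq E$ have $k+1$ elements. By the implicit function theorem, the points $(\Omega,\theta)$ at which $\Omega'_{F_0}=0$ and $J_{F_0}$ is onto form a manifold, possibly empty, of dimension $\dim\mathbb S_G-1$. Its projection to $\mathbb S_G$ is a null set. Discard these finitely many null sets.

For every remaining $\Omega$, every explanation $C(\theta)$ and every $F\subseteq E$,

$$\Omega'_F=0\quad\Longrightarrow\quad\operatorname{rank}J_F\le k.\tag{6}$$

Indeed, $k+1$ independent rows of $J_F$ would give a set $F_0$ as above.

**Step 2: reduction to an operator on $\mathbb S_F$.** Suppose $\Omega'_F=0$. Let $\Pi_F$ be the orthogonal projection onto $\mathbb S_F$, and define

$$Q:\mathbb S_F\to\mathbb S_F,\qquad Q(Y)=\Pi_F(\Sigma\Omega'Y\Omega'\Sigma).$$

We claim that $\operatorname{rank}J_F\ge\operatorname{rank}Q$. It suffices to show that $Q(Y)=0$ whenever $Y\in\mathbb S_F$ is orthogonal to every derivative of $\Omega'$ in a direction $H\in\mathbb S_G$. Put $Z=\Omega'Y\Omega'$.

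In the absolute model this derivative is $\Omega'\Sigma H\Sigma\Omega'$. Orthogonality says that $\Sigma Z\Sigma\perp\mathbb S_G$, which gives $Q(Y)=0$.

In the proportional model the derivative is $\Omega'\{\Sigma H\Sigma+T(\Sigma H\Sigma)_D\}\Omega'$, and orthogonality says that

$$\Sigma(Z+TZ_D)\Sigma\perp\mathbb S_G.\tag{7}$$

Since $\Sigma\Omega'=I-\Delta\Omega'$,

$$\Sigma Z\Sigma=Y-\Delta\Omega'Y-Y\Omega'\Delta+\Delta Z\Delta .$$

Here $\Delta=T\Sigma_D$ is diagonal. The matrices $Y$ and $\Omega'Y$ have zero diagonal, because $Y$ is supported on $F$ and $\Omega'$ vanishes there. Set $w_u=T_{uu}Z_{uu}$. The diagonal entries of (7) then read

$$\Delta_{uu}\Sigma_{uu}w_u+\sum_v\Sigma_{uv}^2w_v=0\qquad(u\in V).$$

This system is $(\Sigma\circ\Sigma')w=0$, where $\circ$ is the entrywise product. By the Schur product theorem $\Sigma\circ\Sigma'\succ0$, so $w=0$. Thus $TZ_D=0$, and (7) gives $Q(Y)=0$.

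**Step 3: a lower bound on the rank.** Replacing $\Sigma,\Sigma'$ by $\Lambda\Sigma\Lambda,\Lambda\Sigma'\Lambda$, with $\Lambda$ positive and diagonal, replaces $Q$ by a similar operator. In the proportional model we may therefore standardize $\Theta$. In both models we then have

$$\Sigma=\Theta-C,\qquad\Sigma'=\Theta-C',\qquad\lambda_{\min}(\Theta)=\lambda,\qquad\|\Delta\|\le\delta_{\max}.$$

For $Y\in\mathbb S_F$, $Z=\Omega'Y\Omega'$ and $B=\Sigma'\Sigma$,

$$\langle Y,Q(Y)\rangle=\operatorname{tr}(ZBZB^\top).$$

If $B$ satisfies the hypothesis of Lemma 1, then $Q$ is invertible, and Steps 1 and 2 give $|F|\le k$.

*Case (a).* Use the parametrization $C(\theta)=\theta I$, so that $k=1$. The matrices $\Sigma$ and $\Sigma'$ commute. Hence $B$ is symmetric positive definite and Lemma 1 applies.

*Case (b).* Put $S=(\Sigma+\Sigma')/2$, so that $B=(S+\Delta/2)(S-\Delta/2)$. For a complex unit vector $z$, write $Sz=\mu z+y$ with $y\perp z$, and let $h=\|\Delta z\|/2$. Then $\mu\ge\lambda/2$ and $h\le\lambda/4$. Since $z^*\Delta z$ is real,

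$$\operatorname{Re}z^*Bz=\mu^2+\|y\|^2-h^2,\qquad|\operatorname{Im}z^*Bz|\le2h\|y\|.$$

The first quantity exceeds the second by at least $\mu^2-2h^2\ge\lambda^2/8$. By compactness of the unit sphere, Lemma 1 applies with some $\rho<1$.

*Case (c).* Put $\eta=\delta_{\max}/\lambda$ and $M=\Sigma\Omega'=I-\Delta\Omega'$. Then $\|M\|\le1/(1-\eta)$, so $\|Q\|\le(1-\eta)^{-2}$. From $\Sigma'\succeq\lambda I-C'$ we obtain

$$\Delta_{uu}\Omega'_{uu}\le\frac{\delta_{\max}-C'_{uu}}{\lambda-C'_{uu}}\le\eta,$$

and hence $M_{uu}\ge1-\eta$. For $uv\in F$ we have $M_{uv}=-\Delta_{uu}\Omega'_{uv}=0$. In the coordinate orthonormal basis of $\mathbb S_F$, the diagonal entry of $Q$ at $uv$ is therefore

$$M_{uu}M_{vv}+M_{uv}M_{vu}\ge(1-\eta)^2 .$$

It follows that $k\ge\operatorname{rank}Q\ge\operatorname{tr}Q/\|Q\|\ge(1-\eta)^4|F|$. □

### A.3 PROOF OF LEMMA 2

The empty set is contained in $E$, so we may assume $a\le1/4$. For $n\geq p$, the singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Thus, with probability at least $1-1/n$,

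$$(1-a)^2\Theta\preceq\hat\Theta\preceq(1+a)^2\Theta,\qquad\text{and hence}\qquad\|\hat\Theta-\Theta\|\le4a\|\hat\Theta\|.\tag{8}$$

Let $C_0$ be a grid point within $a$ of $C$. On the event (8), $\|\hat\Sigma(C_0)-\Sigma\|\le b$ in both models. If $\ell\le b$, then $\hat E(C_0)$ is empty. Otherwise $\|\hat\Sigma(C_0)^{-1}-\Omega\|\le b/\{\ell(\ell-b)\}$, so no zero entry of $\Omega$ passes the threshold. In both cases $\hat E(C_0)\subseteq E$. □

### A.4 PROOF OF THEOREM 2

(a) On the covering event, the intersection of the list has no false edge, and the candidate has at most $\nu(R)$ false edges. Given the data, the expected FDP is then at most $\alpha$. The complementary event contributes at most $1/n$.

(b) The claims are trivial if $\kappa=|E|$, so assume $\kappa<|E|$. Since $\delta_{\max}<\lambda$, every member of $\mathcal C$ is an explanation. The $(\kappa+1)$st smallest of the numbers $|\Omega(C')_e|$, $e\in E$, is a continuous positive function on $\mathcal C$. It is therefore bounded away from zero.

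Uniformly over $\mathcal C$ and in probability, $\hat\Sigma(C')^{-1}\to\Omega(C')$ and the thresholds in (2) tend to zero. Together with the proof of Lemma 2, this shows that with probability tending to one,

$$E\in\mathcal L\qquad\text{and}\qquad|E\setminus R'|\le\kappa\ \text{ for all }R'\in\mathcal L.\tag{9}$$

On this event $\nu(E)\le\kappa$. The candidate $R$ belongs to $\mathcal L$, so it misses at most $\kappa$ edges. By its minimality,

$$\mathrm{FDP}(R)\le\nu(R)/|R|\le\nu(E)/|E|\le f.$$

It is thus returned with conditional probability at least $\min\{1,\alpha/f\}$, and in step 2 if $f\le\alpha$. □

### A.5 PROOF OF THEOREM 3

Let $\mathcal V$ be the linear space containing $\mathcal C$. For a graph $G'$, let $\mathcal X_{G'}$ be the complex Zariski closure of

$$\{\Omega'^{-1}+\Delta:\ 0\prec\Omega'\in\mathbb S_{G'},\ \Delta\in\mathcal V\}.$$

This variety is irreducible, because it has a rational parametrization. It is also invariant under translation by $\mathcal V$. Among the graphs $G'$ that contain a member of the threshold list, take those that minimize $\dim\mathcal X_{G'}$. The candidate $R$ is the union of their edge sets.

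We discard two null sets of $\Omega$. First, if $\mathcal X_G\not\subseteq\mathcal X_{G'}$, then $\Omega^{-1}\in\mathcal X_{G'}$ holds only on a proper algebraic subset of $\mathbb S_G$. We may thus assume that $\Theta\in\mathcal X_{G'}$ implies $\mathcal X_G\subseteq\mathcal X_{G'}$.

Second, the derivative of a dominant rational map is onto the tangent space at a general point (Harris, 1992, Lecture 14). By translation invariance, we may assume that the real tangent vectors to $\mathcal X_G$ at $\Theta$ form the space $\Sigma\,\mathbb S_G\,\Sigma+\mathcal V$.

Suppose that a graph $G'$ contains none of the sets $E(C')$, $C'\in\mathcal C$. The largest absolute entry of $\Omega(C')$ on the non-edges of $G'$ is then bounded away from zero over $\mathcal C$. With probability tending to one, no such graph contains a member of the list, and (9) holds. We work on this event.

Every graph $G'$ considered by the rule has $\Theta\in\mathcal X_{G'}$, and $G$ is among them. By irreducibility, the minimizers are exactly those with $\mathcal X_{G'}=\mathcal X_G$. In particular $E\subseteq R$.

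Let $e\in R\setminus E$, and let $Y_e\in\mathbb S_{\{e\}}$ have unit Frobenius norm. Choose a minimizer $G'$ containing $e$, and choose $C'$ with $E(C')$ contained in $G'$. Write $\Sigma'=\Sigma(C')$. Differentiating the parametrization of $\mathcal X_{G'}$ shows that $\Sigma'Y_e\Sigma'$ is tangent to $\mathcal X_G$ at $\Theta$. With $B=\Omega\Sigma'=I+\Omega(C-C')$, this means

$$BY_eB^\top\in\mathbb S_G+\Omega\mathcal V\Omega .$$

Let $\mathcal U$ be the projection of $\Omega\mathcal V\Omega$ onto $\mathbb S_G^\perp$. It has dimension at most $k$ and does not depend on $e$. Since $\|B-I\|\le\delta_{\max}/(\lambda-\delta_{\max})\le1/4$, we have $\|BY_eB^\top-Y_e\|_{\mathrm F}\le9/16$. Thus $Y_e$ is within $9/16$ of $\mathcal U$, and its projection onto $\mathcal U$ has squared norm above $1/2$.

The matrices $Y_e$ are orthonormal, so these squared norms sum to at most $k$. Hence $|R\setminus E|\le2k$. By (9) and Theorem 1(b), $\nu(R)\le3k\le\alpha|R|$, so $R$ is returned. □

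### A.6 PROOF OF PROPOSITION 1

For $F\subseteq E$ and nonempty $R$,

$$\frac{|R\cap F|}{|E|}\le\frac{|R\cap F|+|R\setminus E|}{|R|}.\tag{10}$$

To see this when $R\cap E\ne\emptyset$, replace $|E|$ by $|R\cap E|$ and then add $|R\setminus E|$ to the numerator and denominator. The other case is immediate.

Choose an explanation $C'$ for which $F=E\setminus E(C')$ has $\kappa$ elements. The right side of (10) is at most the sum of the FDPs of $R$ under $C'$ and under $C$. The data have the same law in both cases, so validity gives $\limsup_n\mathbb E|\hat E\cap F|/|E|\le2\alpha$. The edges outside $F$ contribute at most $1-\kappa/|E|$ to the power. □

### A.7 PROOF OF LEMMA 3

For a pair in $\mathcal N$, put $B=\Omega'^{-1}+C'-\Theta$ and $\beta=\|B\|_{\mathrm F}$. Both $\|B\|$ and $\|\Theta\|$ are at most $3L/2$.

The variable $\langle B,\hat\Theta-\Theta\rangle$ has the law of $n^{-1}\sum_{i,j}\mu_j(g_{ij}^2-1)$. Here the $g_{ij}$ are independent standard normals and the $\mu_j$ are the eigenvalues of $\Theta^{1/2}B\Theta^{1/2}$. We have $\log\mathbb Ee^{u(g^2-1)}\le u^2/(1-2|u|)$ for $|u|<1/2$. The sub-gamma tail bound (Boucheron et al., 2013, Section 2.4) then gives

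$$|\langle B,\hat\Theta-\Theta\rangle|\le2\|\Theta\|\big(\beta\sqrt{x/n}+\|B\|\,x/n\big)$$

with probability at least $1-2e^{-x}$.

Take $x=\log(2n|\mathcal N|)$. With probability at least $1-1/n$, every pair satisfies $2|\langle B,\hat\Theta-\Theta\rangle|\le\beta^2/2+\xi$, and hence

$$\beta^2/2-\xi\ \le\ \text{loss}-\|\hat\Theta-\Theta\|_{\mathrm F}^2\ \le\ 3\beta^2/2+\xi .$$

Some pair has edge set $E$ and $\beta\le\sqrt p\,(L^2+1)\varepsilon\le L/\sqrt n$. For this pair the middle expression is at most $2\xi$. For every pair it is at least $-\xi$, so this pair is retained.

Every retained pair has middle expression at most $5\xi$, so $\beta^2\le12\xi$. Finally, $B=\Omega'^{-1}-\Sigma(C')$, while $\|\Omega'\|\le1$ and $\|\Omega(C')\|\le2$. Therefore $\|\Omega'-\Omega(C')\|_{\mathrm F}\le2\beta$. □

### A.8 PROOF OF THEOREM 4

Take $c=1/40000$ and $s=\lfloor\alpha|E|/2\rfloor+1$, so that $2k<s\le|E|$. Write $\Phi(\Omega,\Delta)=(\Omega^{-1}+\Delta)^{-1}$. Call $\Omega$ *bad* if $0\prec\Omega\preceq I$ and

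$$\|\Phi(\Omega,\Delta)_F\|_2\le t\sqrt s$$

for some $F\subseteq E$ of size $s$ and some $\Delta\in\mathcal V$ with $\|\Delta\|\le1/2$.

**Step 1: monotonicity.** Fix such $\Delta$ and $F$, and fix all entries of $\Omega$ outside $F$. The vectors $x=\Omega_F$ for which $0\prec\Omega\preceq I$ form a convex set. On this set define $g(x)=\Phi(\Omega,\Delta)_F$.

The derivative of $\Phi$ in a direction $H$ is $Z=B^{-1}HB^{-\top}$, where $B=I+\Omega\Delta$. Since $\|B-I\|\le1/2$, Lemma 1 applies with $\rho^2=1/3$ and $\lambda_{\min}(P)\ge1/2$. As $\|H\|_{\mathrm F}\le\frac94\|Z\|_{\mathrm F}$,

$$\langle H,Z\rangle=\operatorname{tr}(ZBZB^\top)\ge\|Z\|_{\mathrm F}^2/6\ge\|H\|_{\mathrm F}^2/31 .$$

Taking $H\in\mathbb S_F$ and integrating along segments gives

$$(g(x)-g(y))^\top(x-y)\ge\|x-y\|_2^2/31.$$

The set $\{x:\|g(x)\|_2\le2t\sqrt s\}$ therefore lies in a ball of radius $124t\sqrt s$. Its volume is at most $(124\sqrt{2\pi e}\,t)^s\le(513t)^s$. Its conditional probability is at most $(513t/\tau)^s$.

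**Step 2: a union bound.** The ball of radius $1/2$ in $\mathcal V$ has a $(t/4)$-net, in spectral norm, with at most $(5/t)^k$ points. Since $\|\Phi\|\le2$, moving $\Delta$ to the net changes each entry of $\Phi$ by at most $t$. There are at most $(e|E|/s)^s\le(2e/\alpha)^s$ choices of $F$. Hence

$$P(\Omega\text{ is bad})\le\Big(\frac5t\Big)^k\Big(\frac{2800\,t}{\alpha\tau}\Big)^s\le t^{s-k}\Big(\frac{14000}{\alpha\tau}\Big)^s .$$

Because $s/(s-k)\le1+4k/(\alpha|E|)$, we have $t^{s-k}\le(c\alpha\tau)^s$. The probability is thus at most $0.35^s\le e^{-\alpha|E|/2}$.

Now fix $\Omega$ that is not bad and satisfies (5). Since $\Omega(C')=\Phi(\Omega,C-C')$,

$$\|\Omega(C')_F\|_2>t\sqrt s\quad\text{for all }C'\in\mathcal C\text{ and all }F\subseteq E\text{ of size }s.\tag{11}$$

**Step 3: every listed graph misses fewer than $s$ edges.** In case (a), a large $K$ ensures $a\le t/(500L)$. On the event (8), $\|\hat\Theta\|\le2L$ and $b\le t/25$. At each grid point, $\Sigma(C')\succeq I/2$ and $\|\hat\Sigma(C')-\Sigma(C')\|\le b$. The threshold in (2) and the error $\|\hat\Sigma(C')^{-1}-\Omega(C')\|$ are then both at most $11b$. A missed edge has $|\Omega(C')_e|\le22b\le t$. By (11), fewer than $s$ edges are missed.

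In case (b), $|\mathcal N|\le p^{2m}(3/\varepsilon)^{p+m+k}$ and $k\le m$. A large $K$ therefore ensures $48\xi\le t^2s$. Work on the event of Lemma 3. If a retained $\Omega'$ vanished on a set $F\subseteq E$ of size $s$, then $\|\Omega(C')_F\|_2^2\le48\xi$, contrary to (11).

**Step 4: certification.** On the same events, some $R_0\in\mathcal L$ is contained in $E$. By Step 3, $|R_0|\ge|E|/2$ and $\nu(R_0)\le\alpha|E|/2$. The candidate thus satisfies $\nu(R)\le\alpha|R|$ and is returned. It has $\mathrm{FDP}\le\alpha$ and misses at most $\alpha|E|/2$ edges. □

### A.9 PROOF OF THEOREM 5

If some explanation removes an edge $e$, the data have the same law as under a parameter value at which $e$ is absent. An edgewise procedure then has $\limsup_nP(e\in\hat E)\le\alpha$.

**(a)** Let $h_1,\dots,h_p$ be the columns of a Hadamard matrix. For $u\ne v$, the products $h_{iu}h_{iv}$, $i\le p$, consist of $p/2$ signs of each kind. Order the columns uniformly at random. By the Catalan count, the partial sums of these products are all nonnegative with probability $1/(p/2+1)$, and all nonpositive with the same probability. We can therefore fix an order in which all but a fraction $4/p$ of the pairs have partial sums of both strict signs.

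For small $\epsilon>0$ and $1\le i,j\le p$, put

$$\lambda_i=\lambda_0+\epsilon^{2(p-i)+2},\qquad d_j=\lambda_0-\epsilon^{2(p-j)+1},$$

where $\lambda_0$ is chosen so that $\lambda_1,\dots,\lambda_p$ have mean one. Then $\Theta=p^{-1}\sum_i\lambda_ih_ih_i^\top$ has unit diagonal. Take $\delta_{\max}=d_1<\lambda_1$. As $\epsilon\to0$,

$$(\lambda_0-d_j)\big((\Theta-d_jI)^{-1}\big)_{uv}\ \longrightarrow\ p^{-1}\sum_{i\le j}h_{iu}h_{iv}.$$

For small $\epsilon$, all but a fraction $4/p$ of the off-diagonal entries of $\Omega(dI)$ thus change sign on $[0,\delta_{\max}]$. Each such entry vanishes under some explanation.

These sign changes, and the inequality $\delta_{\max}<\lambda$, persist in a neighborhood of $\Theta$ in both models. For any true $C$, this neighborhood corresponds to an open set of $\Omega$. Restricting to the matrices with no zero entry proves the claim.

**(b)** Take a prime $q\ge r^2$. The vertices are the $rq$ points of $\{1,\dots,r\}\times\mathbb Z_q$ and the $q^2$ lines $\{(i,x+iy):1\le i\le r\}$ with $x,y\in\mathbb Z_q$. Join each line to its $r$ points by *strong* edges. Join any two points on a common line by a *weak* edge. Two points lie on at most one line, so

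$$p=q^2+rq,\qquad|E|=q^2r(r+1)/2,\qquad r^2\le\bar d\le r^2+r .$$

The strong edges form a fraction $2/(r+1)\le2/\sqrt{\bar d}$ of $E$.

Consider the matrices $\Omega\in\mathbb S_G$ with $\|\Omega-I\|<1/10$, positive strong weights, and

$$-\tfrac14\delta_{\max}\,\Omega_{uj}\Omega_{vj}<\Omega_{uv}<0$$

for every weak edge $uv$ on a line $j$. This set is open. It is nonempty, since the strong weights may equal a small $\epsilon$ and the weak weights $-\delta_{\max}\epsilon^2/8$. On this set $\lambda\ge9/11$ in both models, so $\delta_{\max}\le\lambda/2$.

Because $\|C\|\le\delta_{\max}/2$ and $\Theta_{jj}\ge1/2$, an explanation can subtract any amount $x_j\in[0,\delta_{\max}/4]$ from $\Sigma_{jj}$, separately for each line $j$. No two lines are adjacent, so the Woodbury identity gives

$$\Omega(C')=\Omega+\sum_j\gamma_j\,\Omega_{\cdot j}\Omega_{\cdot j}^\top,\qquad\gamma_j=\frac{x_j}{1-x_j\Omega_{jj}} .$$

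No new edge appears. Each $\gamma_j$ can take every value in $[0,\delta_{\max}/4]$, and the weight of a weak edge depends only on the $\gamma_j$ of its own line. We can therefore remove any one weak edge from each line, on all lines simultaneously. In particular every weak edge is removable, which proves the bound for edgewise procedures.

Now choose the removed edge on each line uniformly at random. Let $E_w$ be the set of weak edges and put $\pi=1/\binom r2$. By (10), the FDP of a nonempty set $R$, averaged over these finitely many explanations, is at least

$$\frac{|R\setminus E|+\pi|R\cap E_w|}{|R|}\ \ge\ \pi\,\frac{|R\cap E_w|}{|E|}.$$

All these explanations give the same law of the data. Every valid procedure thus satisfies

$$\limsup_n\frac{\mathbb E|\hat E\cap E_w|}{|E|}\le\alpha\binom r2\le\frac{\alpha\bar d}2 .$$

Adding the fraction of strong edges completes the proof. □

## B EXAMPLE FOR THEOREM 1

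The leaf exchange of Katiyar et al. (2019) shows that some bound on unequal errors is necessary. Start from a complete graph on $p/2$ vertices and attach a leaf $v^*$ to each vertex $v$. For any nonzero edge weights,

$$X_{v^*}=\beta_vX_v+\zeta_v,$$

where $\beta_v\ne0$ and the residuals $\zeta_v$ are independent of each other and of the non-leaf variables.

Suppose that the errors are independent with positive variances, and define

$$X'_{v^*}=\beta_vX_v,\qquad X'_v=X_v+U_v,\qquad U'_{v^*}=U_{v^*}+\zeta_v,\qquad U'_v=0 .$$

Then $W=X'+U'$, the vector $X'$ is nondegenerate, and $U'$ has independent coordinates and is independent of $X'$. In the graph of $X'$, the vertices $v^*$ form the complete graph and the vertices $v$ are leaves. A single diagonal error covariance has thus erased $\binom{p/2}{2}$ edges, although $k=p$.
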